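\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{A Cube-Root Resolution Limit for Multistatic Interferometric Imaging with a Grid-Aligned Transmitter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how finely a scene of side $L$ can be imaged from same-frequency cross-correlations at wavelengths down to $\lambda$. We use the discretized far-field Born model of Yonel, Son and Yazici, in which the transmitter lies on an axis of the pixel grid and shares the elevation of the receivers. For pixel spacing $\Delta\ge\lambda$, we construct two real scenes whose correlations differ by a factor exponentially small in $\lambda^2L/\Delta^3$, wherever the receivers are placed on the ring. Worst-case stable imaging by any algorithm therefore needs $\Delta\gtrsim(\lambda^2L)^{1/3}$. At fixed fractional bandwidth, this rules out for large scenes the $L^{1/4}$ law stated in that work. The cause is a parity obstruction. For volumetric scenes, with any fixed open aperture and fractional bandwidth and with $\Delta/\lambda$ above a constant, we prove that the limit is sharp: one plus the logarithm of the optimal stability constant has order $1+\lambda^2L/\Delta^3$. With a full aperture, a suitably tilted transmitter beats the volumetric limit. For planar scenes and a full aperture we attain $\Delta\asymp\lambda^{3/5}L^{2/5}$, and the gap between the exponents $1/3$ and $2/5$ remains open.
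\end{abstract}

\section{Introduction}
\subsection{Motivation and Objective}

A multistatic interferometric system illuminates a scene with one transmitter and correlates the signals of pairs of receivers, frequency by frequency. Yonel, Son and Yazici~\cite{ysy} study this system through the restricted isometry constant (RIC) of its lifted forward map. For a fixed aperture and sufficiently many receivers, they state that the RIC meets the recovery condition of Generalized Wirtinger Flow (GWF)~\cite{gwf} once
\begin{equation}\label{eq:quarter}
\Delta\gtrsim(\lambda^2L\,\Delta_{res})^{1/4},
\end{equation}
where $\Delta_{res}$ is the range resolution. At fixed fractional bandwidth this reads $\Delta\gtrsim(\lambda^3L)^{1/4}$. Our objective is to find what is possible when the receivers, the pairs to be correlated and the algorithm may all be chosen freely.

The answer depends on arithmetic. A periodic pattern on the grid scatters strongly only at certain frequencies, its Bragg frequencies. The relative sign of two patterns can be read from correlations only if some Bragg frequency of one nearly equals a Bragg frequency of the other. For a transmitter on a grid axis, we show that a stripe pattern and a checkerboard never share one, because a certain cubic form takes only odd values. This gives the necessary condition $\Delta\gtrsim(\lambda^2L)^{1/3}$, in the plane and in space. For a limited aperture on the side of the transmitter, a related obstruction applies to nonnegative, slowly modulated scenes.

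We then prove that in space no stronger obstruction exists. At fixed open aperture and fractional bandwidth, and for $\Delta/\lambda$ above a constant, a restricted isometry is available at the cube-root spacing. At finer spacings our exponential lower bound on the instability is matched, up to constants. Table~\ref{tab:main} collects the resulting exponents. In the plane, which is the setting of~\cite{ysy}, our upper and lower bounds do not meet.

\begin{table}[h]
\centering
\caption{The least spacing $\Delta\ge\lambda$ that permits an RIC of $0.214$, written as $\lambda(L/\lambda)^{\alpha}$. The fractional bandwidth is fixed.}\label{tab:main}
\begin{tabular}{llll}
\hline
Scene & Transmitter & Aperture & Exponent\\
\hline
planar & on a grid axis & any & $\alpha\ge1/3$\\
planar & on a grid axis & full & $\alpha\le2/5$\\
volumetric & on a grid axis & any open set & $\alpha=1/3$\\
volumetric & along $(1,2^{1/3},4^{1/3})$ & full & $\alpha\le4/13$\\
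\hline
\end{tabular}
\end{table}

\subsection{Related Work}

\subsubsection{Interferometric inversion}
Lifting was applied to array imaging in~\cite{chai} and to passive radar in~\cite{mason}. Demanet and Jugnon~\cite{demanet} control the stability of interferometric recovery by the spectral gap of a data-weighted graph of correlated pairs. The closest work to ours is~\cite{ysy}, which offers a sufficient condition only. We know of no earlier lower bound on the pixel spacing for this model that holds for all receiver layouts and algorithms.

\subsubsection{Instability of phase retrieval}
Flipping the relative sign of two components that the measurements do not couple is a standard source of instability~\cite{ccd,imp}, and it can produce exponential ill-posedness~\cite{ag}. We use the same device. Here, however, the aliased Ewald spheres pass over both components many times. The new point is that they never do so at the same frequency, and that the size of the miss determines the resolution.

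\subsubsection{Lattice points near surfaces}
Our volumetric upper bound reduces to finding a shifted lattice point near a quadratic cone. For that step we follow the method developed for rational points near planar curves~\cite{bdv,bvv}, which combines quantitative non-divergence~\cite{km} with Minkowski's theorems. We also use the greedy argument of Bambah and Chowla~\cite{bc}, the perturbation argument of Duffin and Eachus~\cite{de}, and a Remez-type inequality in the form given by Kovrijkine~\cite{kov}.

\subsection{Organization of the Paper}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the lower bounds and the constructions. Section~\ref{sec:num} evaluates the lower bound in a few cases, and Section~\ref{sec:conc} lists what remains open. The proofs are in the Appendix.

\section{Signal Model}\label{sec:model}
\subsection{Received Data Model}

Let $d\in\{2,3\}$ and $n\ge2$. A scene is an array $\rho$ indexed by $\{0,\dots,n-1\}^d$. It has $K=n^d$ entries and side $L=n\Delta$. Its spectrum is the $\Z^d$-periodic function
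\[
\hat\rho(\xi)=\sum_x\rho(x)e^{-2\pi\mathrm{i}\,\xi\cdot x}.
\]
The transmitter has unit direction $t\in\R^d$. The receiver directions $u$ range over a subset $\cU$ of the unit sphere of $\R^d$, the aperture. Up to a known factor, the far-field Born signal at frequency $\omega$ is
\begin{equation}\label{eq:born}
\hat\rho\big(r(t+u)\big),\qquad r=\frac{\omega\Delta\cos\phi}{2\pi c_0}.
\end{equation}
For $d=2$ this is the model of~\cite{ysy}, with $\phi$ the common elevation of the antennas and $t,u$ their azimuthal directions. For $d=3$ we put $\phi=0$.

Let $\lambda$ be the shortest wavelength divided by $\cos\phi$, and let $\beta\in(0,1)$ be the ratio of the bandwidth to the highest frequency. Then
\[
r\in[(1-\beta)R,\,R],\qquad R=\frac{\Delta}{\lambda},\qquad \frac{n}{R^2}=\frac{\lambda^2L}{\Delta^3}.
\]
The points $r(t+u)$ lie on the Ewald sphere
\[
S_r=\{P:|P|^2=2r\,P\cdot t\},
\]
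which has center $rt$ and radius $r$.

\subsection{Correlated Measurements}

Two signals are correlated only at a common frequency. The \emph{admissible pairs} thus form the set
\[
\cA=\{(r(t+u),r(t+v)):u,v\in\cU,\ (1-\beta)R\le r\le R\}.
\]
For a $K\times K$ matrix $X$, put
\[
\hat X(P,Q)=\sum_{x,y}X(x,y)e^{-2\pi\mathrm{i}(P\cdot x-Q\cdot y)}.
\]
For $X=\rho\rho^H$ this is the correlation $\hat\rho(P)\overline{\hat\rho(Q)}$. We allow $u=v$, which only strengthens the lower bounds. In the upper bounds $\cU$ is open, so the pairs with $u\ne v$ are dense in $\cA$ and autocorrelations are not needed.

\begin{definition}
A \emph{design} is a finite list of pairs $(P_j,Q_j)\in\cA$ with weights $\mu_j>0$. Its lifted forward map is $\cF(X)=(\sqrt{\mu_j}\,\hat X(P_j,Q_j))_j$. Its RIC is the least $\delta$ such that
\[
(1-\delta)\|\rho\|^4\le\|\cF(\rho\rho^T)\|^2\le(1+\delta)\|\rho\|^4
\]
for all real $\rho$. The design is a \emph{$\delta$-isometry} if
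\[
\big|\,\|\cF(X)\|^2-\|X\|_F^2\,\big|\le\delta\|X\|_F^2
\]
for all complex matrices $X$.
\end{definition}

The maps in~\cite{ysy} are designs, under any normalization. A $\delta$-isometry has RIC at most $\delta$. If $\delta<1$, linear least squares then recovers $\rho\rho^H$ exactly and stably, so we need no convergence theorem for GWF.

The next quantity refers to no design and no algorithm.

\begin{definition}
The \emph{stability constant} is the least $\kappa\in[1,\infty]$ such that
\[
\sup_{\R^{2d}}|\hat X|\le\kappa\sup_{\cA}|\hat X|
\]
for all $X=\rho\rho^H-\sigma\sigma^H$ with complex scenes $\rho,\sigma$.
\end{definition}

By Parseval's identity the left side is at least $\|X\|_F$. Up to a factor of two, $\kappa$ is the worst-case amplification of bounded noise by the best estimator that sees every admissible correlation, with the error measured by $\sup|\hat X|$.

\section{Resolution Limits for Multistatic Imaging}\label{sec:main}

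\subsection{The Lower Bound}

The results of this subsection use the transmitter position of~\cite[Assumption~3]{ysy}.

\begin{assumption}\label{as:axis}
The transmitter is on a grid axis: $t=e_1$.
\end{assumption}

Two points $P,Q$ on a common Ewald sphere annihilate the cubic form
\begin{equation}\label{eq:cubic}
\cC(P,Q)=|P|^2(Q\cdot t)-|Q|^2(P\cdot t).
\end{equation}
Let $a=e_1/2$ and $b=(e_1+e_2)/2$. These are the spatial frequencies of the stripes $(-1)^{x_1}$ and the checkerboard $(-1)^{x_1+x_2}$.

\begin{lemma}[Parity Obstruction]\label{lem:parity}
Under Assumption~\ref{as:axis}, if $0<r\le R$ and $P,Q\in S_r$, then
\[
\max\{\dist(P,a+\Z^d),\dist(Q,b+\Z^d)\}>\frac{1}{4(4R+1)^2}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{ap:parity}.\end{proof}

\begin{theorem}[Cube-Root Barrier]\label{thm:lower}
Let $d\in\{2,3\}$, let Assumption~\ref{as:axis} hold, and put
\[
m=\lceil10(4R+1)^2\rceil,\qquad k=\lfloor n/m\rfloor.
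\]
For every aperture and bandwidth:
\begin{enumerate}
\item $\kappa\ge\sinh k$, and two real scenes with disjoint supports witness this bound;
\item every design has RIC $\delta\ge\frac13-20\cdot9^d e^{-k}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:lower}.\end{proof}

The two scenes are windowed copies of $(-1)^{x_1}$, one on the even values of $x_2$ and one on the odd values.

\begin{remark}\label{rem:ysy}
Fix the aperture, $\phi$ and $\beta$. The first term of the RIC bound in~\cite[Theorem~1]{ysy} then has order $(n/R^3)^{1/2}$, and the second vanishes as the number of receivers grows. For $n=\lfloor R^{5/2}\rfloor$ and $R\to\infty$ that bound tends to zero, whereas Theorem~\ref{thm:lower} gives $\delta\ge1/3-o(1)$. So the bound cannot hold as stated. Moreover, no other choice of receivers, pairs, weights or algorithm gives worst-case stable imaging throughout the range~\eqref{eq:quarter}. This is a statement about stability, and it does not deny uniqueness from noiseless data.
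\end{remark}

The barrier is not confined to signed scenes that oscillate from pixel to pixel.

\begin{theorem}[Nonnegative Scenes]\label{thm:pos}
Let $d\in\{2,3\}$ and let Assumption~\ref{as:axis} hold. Suppose that $R\ge1$, $\beta\le1/2$, and $u\cdot e_1\ge1/2$ for all $u\in\cU$. Put $k=\lfloor n/\lceil10^4R^2\rceil\rfloor$. Then $\kappa\ge(e^k-3)/4$, as witnessed by the nonnegative scenes
\[
w(x)\big(1\pm\cos2\pi\zeta x_1\big),\qquad\zeta=\frac{1}{20R^2},
\]
for a suitable window $w\ge0$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:pos}.\end{proof}

The period of this modulation is $20\Delta^3/\lambda^2$. In a scene many periods long, the data barely distinguish its crests from its troughs.

\subsection{The Matching Bound for Volumetric Scenes}

\begin{assumption}\label{as:open}
The aperture $\cU$ is nonempty and open, and $t$, $\cU$ and $\beta$ are fixed. Constants $c,C>0$ may depend on them, but not on $n$ or $R$.
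\end{assumption}

Call $\cA$ \emph{$h$-dense} if every point of $\R^{2d}$ is at sup-norm distance less than $h$ from $\cA+\Z^{2d}$. Lemma~\ref{lem:parity} says that $h$ cannot be of smaller order than $R^{-2}$ when $R\ge1$. In the other direction, density yields an isometry.

\begin{lemma}\label{lem:sample}
If $\cU$ is open and $\cA$ is $h$-dense, then some design of $K^2$ equally weighted cross-correlations is an $(e^{4\pi dnh}-1)$-isometry.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:sample}.\end{proof}

The next lemma shows that in space the order $R^{-2}$ is reached, uniformly over all pairs of spatial frequencies.

\begin{lemma}\label{lem:cover}
Let $d=3$, let $u_0\ne-t$ be a unit vector, and let $0<\tau<1$. There is $C=C(t,u_0,\tau)$ with the following property. For all $r_0\ge C$ and $\xi,\eta\in\R^3$, there are $P\in\xi+\Z^3$ and $Q\in\eta+\Z^3$, both within $\tau r_0$ of $r_0(t+u_0)$, such that $|\cC(P,Q)|\le C$.
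\end{lemma}
\begin{proof}See Appendix~\ref{ap:cover}.\end{proof}

\begin{theorem}[Volumetric Upper Bound]\label{thm:upper}
Let $d=3$ and let $t$ be any unit vector. Under Assumption~\ref{as:open}, for $R\ge C$ and every $n$:
\begin{enumerate}
\item some design of $K^2$ cross-correlations is an $(e^{Cn/R^2}-1)$-isometry;
\item $\kappa\le Ce^{Cn/R^2}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:upper}.\end{proof}

The second part holds even when $n$ far exceeds $R^2$, where the first part gives no lower bound on $\|\cF(X)\|$. Its proof uses the rank-one structure of the unknown.

\begin{corollary}[Sharp Resolution Law]\label{cor:sharp}
Let $d=3$. Under Assumptions~\ref{as:axis} and~\ref{as:open}, for $\Delta\ge C\lambda$,
\[
c\Big(1+\frac{\lambda^2L}{\Delta^3}\Big)\le1+\log\kappa\le C\Big(1+\frac{\lambda^2L}{\Delta^3}\Big).
\]
A design with RIC at most $0.214$ exists if $\Delta\ge C(\lambda^2L)^{1/3}$, and none exists if $\Delta\le c(\lambda^2L)^{1/3}$.
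\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper}. For $R\ge1$ we have $m\le251R^2$, and $k\ge12$ forces $\delta>0.214$.
\end{proof}

\subsection{Planar Scenes and Tilted Transmitters}

Near the forward-scattering direction $u=-t$, the Ewald spheres of different frequencies are almost tangent. A small displacement of $P$ there absorbs a large mismatch in frequency. This gives two further constructions.

\begin{theorem}\label{thm:cusp}
Let $\cU$ be the whole unit sphere, fix $\beta$, and let $R\ge C$.
\begin{enumerate}
\item If $d=2$ and $t=e_1$, then $\cA$ is $CR^{-3/2}$-dense.
\item If $d=3$ and $t$ points along $(1,2^{1/3},4^{1/3})$, then $\cA$ is $CR^{-9/4}$-dense.
\end{enumerate}
Hence, for each $\delta\in(0,1)$, a $\delta$-isometry with $K^2$ cross-correlations exists when $\Delta\ge C_\delta\lambda^{3/5}L^{2/5}$ in the first case, and when $\Delta\ge C_\delta\lambda^{9/13}L^{4/13}$ in the second.
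\end{theorem}
\begin{proof}See Appendix~\ref{ap:cusp}.\end{proof}

\begin{remark}
Since $4/13<1/3$, Assumption~\ref{as:axis} cannot be dropped from Corollary~\ref{cor:sharp}. For volumetric scenes, moving the transmitter off the axis changes the exponent of the resolution law.
\end{remark}

\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab:num} evaluates Theorem~\ref{thm:lower} for planar scenes. No simulation is involved, and we have not optimized the constants. The bound is effective for large images whose pixels are a few wavelengths wide. It says nothing about the $25\times25$ scenes simulated in~\cite{ysy}, for which $k=0$.

\begin{table}[h]
\centering
\caption{Lower bounds from Theorem~\ref{thm:lower} for $d=2$.}\label{tab:num}
\begin{tabular}{cccccc}
\hline
$\Delta/\lambda$ & $n$ & $m$ & $k$ & $\kappa\ge$ & $\delta\ge$\\
\hline
1 & 2500 & 250 & 10 & $1.1\times10^4$ & 0.259\\
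1 & 4000 & 250 & 16 & $4.4\times10^6$ & 0.333\\
2 & 8100 & 810 & 10 & $1.1\times10^4$ & 0.259\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

With a grid-aligned transmitter, worst-case stable interferometric imaging at spacings $\Delta\ge\lambda$ requires $\Delta\gtrsim(\lambda^2L)^{1/3}$. For volumetric scenes at fixed open aperture and fractional bandwidth, both this threshold and the exponential rate of instability below it are sharp up to constants.

We have not determined the planar exponent, which lies in $[1/3,2/5]$ for a full aperture. The proof of Lemma~\ref{lem:cover} chooses among a circle of lines on a cone, and in the plane only two such lines are available. The best exponent over all transmitter directions is also open. Our designs use $K^2$ correlations, and we make no claim about sample complexity. Finally, the obstruction belongs to the exact far-field grid model. We have not studied wavefront curvature or unequal antenna elevations.

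\appendix
\subsection{Proof of Lemma~\ref{lem:parity}}\label{ap:parity}

Let $P'\in a+\Z^d$ and $Q'\in b+\Z^d$. The integer vector $2P'$ is odd in its first coordinate only, and $2Q'$ is odd in its first two coordinates only. So $|2P'|^2$ and $2Q_1'$ are odd, while $|2Q'|^2$ is even. Therefore
\[
8\,\cC(P',Q')=|2P'|^2(2Q_1')-|2Q'|^2(2P_1')
\]
is an odd integer, and $|\cC(P',Q')|\ge1/8$.

Put $s=1/(4(4R+1)^2)$, and suppose that $|P-P'|\le s$ and $|Q-Q'|\le s$. Let $\psi(Y)=|Y-re_1|^2-r^2$. Then $|\psi(P')|$ and $|\psi(Q')|$ are at most $s(2R+s)$, and $|P_1'|,|Q_1'|\le2R+s$. Since $\cC(P',Q')=\psi(P')Q_1'-\psi(Q')P_1'$, we get
\[
|\cC(P',Q')|\le2s(2R+s)^2<2s(2R+\tfrac12)^2=\tfrac18,
\]
a contradiction.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}

\emph{The window.} For integers $m\ge1$ and $k\ge0$, let $w_k\ge0$ be the $k$-fold convolution of the uniform probability on $\{0,\dots,m-1\}^d$. It is supported in $\{0,\dots,k(m-1)\}^d$, which lies in the grid when $km\le n$. Also $|\hat w_k|\le\hat w_k(0)=1$. We have
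\[
\Big|\frac1m\sum_{l=0}^{m-1}e^{-2\pi\mathrm{i}ly}\Big|\le\frac{1}{2m\dist(y,\Z)}.
\]
If $\dist(\xi,\Z^d)\ge s$, some coordinate of $\xi$ is at least $s/\sqrt3$ from $\Z$. Since $\sqrt3/5<1/e$, it follows that
\begin{equation}\label{eq:window}
|\hat w_k(\xi)|\le e^{-k}\quad\text{if }\dist(\xi,\Z^d)\ge s\text{ and }ms\ge\tfrac52.
\end{equation}
The $m$ of the theorem and the $s$ of Appendix~\ref{ap:parity} satisfy $ms\ge5/2$. By Lemma~\ref{lem:parity}, for every $j\ge0$ and $(P,Q)\in\cA$,
\begin{equation}\label{eq:miss}
|\hat w_j(P-a)\,\hat w_j(Q-b)|\le e^{-j}.
\end{equation}
The same holds with $P$ and $Q$ exchanged.

For a real scene $w$, write $w^a=(-1)^{x_1}w$ and $w^b=(-1)^{x_1+x_2}w$. Their spectra are $\hat w(\cdot-a)$ and $\hat w(\cdot-b)$.

\emph{Part 1.} The scenes $\rho_\pm=w_k^a\pm w_k^b$ are real and have disjoint supports, and
\[
X=\rho_+\rho_+^T-\rho_-\rho_-^T=2\big(w_k^a(w_k^b)^T+w_k^b(w_k^a)^T\big).
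\]
By~\eqref{eq:miss}, $|\hat X|\le4e^{-k}$ on $\cA$. By~\eqref{eq:window}, $|\hat X(a,b)|\ge2(1-e^{-2k})$. Hence $\kappa\ge\sinh k$.

\emph{Part 2.} We may assume $\delta\le1/3$. For real scenes $p,q$, let
\begin{gather*}
Y=\cF(pp^T),\qquad Y'=\cF(qq^T),\\
y=\cF(pq^T),\qquad y'=\cF(qp^T),
\end{gather*}
and put $E(p,q)=\|y\|^2+\|y'\|^2$. Note that $|y_jy_j'|=|Y_jY_j'|$ for every $j$.

Let $p,q$ be unit vectors. Then $8\le\|p+q\|^4+\|p-q\|^4\le16$. Applying the RIC to $p\pm q$ and using the parallelogram law gives
\begin{equation}\label{eq:par}
4(1-\delta)\le\|Y+Y'\|^2+\|y+y'\|^2\le8(1+\delta).
\end{equation}
The upper bound in~\eqref{eq:par} yields
\begin{equation}\label{eq:Eup}
E(p,q)\le\|y+y'\|^2+2\sum_j|Y_jY_j'|\le10(1+\delta).
\end{equation}
Next, $\|Y+Y'\|^2\le2(1+\delta)+E(p,q)$ and $\|y+y'\|^2\le2E(p,q)$. So the lower bound in~\eqref{eq:par} yields
\begin{equation}\label{eq:Elow}
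\delta\ge\tfrac13-\tfrac12E(p,q).
\end{equation}

Let $j=\lfloor k/2\rfloor$ and $\ell=\lfloor n/2\rfloor\ge n/3$. Let $\chi$ be the indicator of $\{0,\dots,\ell-1\}^d$, and put $w=w_j*\chi$. This array fits in the grid and has sum $\ell^d$, so $\|w\|^2\ge\ell^{2d}/n^d\ge3^{-d}\|\chi\|^2$. By~\eqref{eq:miss}, \eqref{eq:Eup} and homogeneity,
\begin{align*}
E(w^a,w^b)&\le e^{-2j}E(\chi^a,\chi^b)\\
&\le10(1+\delta)\,9^de^{-2j}\|w\|^4.
\end{align*}
Apply~\eqref{eq:Elow} to $w^a/\|w\|$ and $w^b/\|w\|$. The claim follows because $2j\ge k-1$ and $5\cdot\frac43\cdot e<20$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:pos}}\label{ap:pos}

Let $P=r(e_1+u)$ and $Q=r(e_1+v)$ form an admissible pair, and let $\zeta'=\pm\zeta$. From $|P|^2=2rP_1$ and $|Q|^2=2rQ_1$ we obtain
\[
\cC(P,Q-\zeta'e_1)=\zeta'P_1(2rv_1-\zeta').
\]
Here $P_1\in[0.75R,2R]$ and $2rv_1-\zeta'\in[0.45R,2.05R]$. The modulus of this value therefore lies in $[1/60,1/4]$.

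Put $s=1/(4000R^2)$. Where both arguments have norm at most $3R$, the gradient of $\cC$ in either argument has norm at most $27R^2$. Moving both arguments by at most $s$ thus changes $\cC$ by at most $54R^2s<1/60$. Since $\cC$ is an integer on $\Z^d\times\Z^d$, the points $P$ and $Q-\zeta'e_1$ cannot both be within $s$ of $\Z^d$.

Take $m=\lceil10^4R^2\rceil$, so that $ms\ge5/2$. Let $w=w_k$ and $w'=w\cos2\pi\zeta x_1$. The spectrum of $w'$ is the average of the two functions $\hat w(\cdot\mp\zeta e_1)$. For the scenes $w\pm w'$, the difference of the lifts is $X=2(ww'^T+w'w^T)$. By~\eqref{eq:window} and the previous paragraph, $|\hat X|\le4e^{-k}$ on $\cA$. Both $\zeta$ and $2\zeta$ are at distance at least $s$ from $\Z$, so~\eqref{eq:window} also gives
\[
|\hat X(0,\zeta e_1)|\ge1-e^{-k}-2e^{-2k}\ge1-3e^{-k}.
\]
Hence $\kappa\ge(e^k-3)/4$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:sample}}\label{ap:sample}

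For each of the $K^2$ points $y\in\{0,\frac1n,\dots,\frac{n-1}{n}\}^{2d}$, choose an admissible pair with $u\ne v$ that is congruent to $y+\epsilon_y$, where $\|\epsilon_y\|_\infty<h$. Give it weight $K^{-2}$.

Up to a factor of modulus one, $\hat X(y)$ equals $\sum_zX_ze^{-2\pi\mathrm{i}z\cdot y}$, where $z$ runs over a centered translate of the $2d$-dimensional grid. In particular $\|z\|_\infty\le n/2$. Expand $e^{-2\pi\mathrm{i}z\cdot\epsilon_y}$ in its Taylor series over multi-indices $\gamma$. The term $\gamma=0$ is a unitary discrete Fourier transform. Every other term is that transform composed with two diagonal operators, and has norm at most $(\pi nh)^{|\gamma|}/\gamma!$. These norms sum to at most $\vartheta=e^{2\pi dnh}-1$. Thus $\|\cF(X)\|$ differs from $\|X\|_F$ by at most $\vartheta\|X\|_F$. Squaring gives the constant $(1+\vartheta)^2-1$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cover}}\label{ap:cover}

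We use two published facts.

(M) By Minkowski's second theorem, a lattice in $\R^3$ of covolume at most $V$ with no nonzero vector shorter than $\epsilon$ has covering radius at most $CV/\epsilon^2$.

(KM) Let $J$ be a bounded interval and $0<\varrho\le1/3$. Let $H:\R\to GL_3(\R)$ have polynomial entries of degree at most two. Suppose that $\sup_{\theta\in J}\|H(\theta)\mathbf w\|_\infty\ge\varrho$ for every nonzero $\mathbf w\in\bigwedge^j\Z^3$ and $j=1,2,3$. Then, for $0<\epsilon\le\varrho$, the lattice $H(\theta)\Z^3$ has a nonzero vector of sup-norm less than $\epsilon$ for at most a fraction $C(\epsilon/\varrho)^{c}$ of the $\theta\in J$. Here $C,c>0$ are absolute. This is~\cite[Theorem~5.2]{km}, combined with Lemma~3.1 and Proposition~3.2 there.

All constants below depend only on $t,u_0,\tau$.

\emph{Step 1: fix the difference $Q-P$.} Choose a unit vector $\nu$ with $\nu\cdot t\ne0$ and $|\nu\cdot u_0|\le\tau/20$. For a large constant $Z$, choose $z\in\eta-\xi+\Z^3$ with $|z-Z\nu|\le1$. Then
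\[
|z|\le Z+1,\qquad|z\cdot t|\ge1,\qquad|z\cdot u_0|\le\tau|z|/8.
\]
So the plane $z^\perp$ has an orthonormal basis $p,q$ with $|p-u_0|\le\tau/4$.

We look for $P=M-z/2$ and $Q=M+z/2$ with $M\in\xi+z/2+\Z^3$. Expanding~\eqref{eq:cubic} gives
\begin{gather*}
\cC(P,Q)=\Phi(M)+\tfrac14|z|^2(z\cdot t),\\
\Phi(M)=|M|^2(z\cdot t)-2(M\cdot z)(M\cdot t).
\end{gather*}
The quadratic form $\Phi$ has bounded coefficients. It vanishes at $t+u$ for every unit vector $u\in z^\perp$.

Let $G$ be the matrix with columns $t+p$, $2q$, $t-p$, and put
\begin{align*}
\gamma(\theta)&=G(1,\theta,\theta^2)^T\\
&=(1+\theta^2)t+(1-\theta^2)p+2\theta q.
\end{align*}
Then $\Phi(\gamma(\theta))=0$ for all real $\theta$. Since $|\det G|=4|z\cdot t|/|z|$ lies in $[4/(Z+1),4]$, both $G$ and $G^{-1}$ are bounded independently of $\xi,\eta$.

\emph{Step 2: choose a line on the cone $\Phi=0$.} For $T\ge1$, set
\[
U(\theta)=\begin{pmatrix}1&0&0\\ \theta&1&0\\ \theta^2&2\theta&1\end{pmatrix},
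\]
\[
H(\theta)=\operatorname{diag}(T^{-1},1,T)\,U(-\theta)\,G^{-1}.
\]
Note that $U(-\theta)=U(\theta)^{-1}$. We check the hypothesis of (KM) on $J=[-\tau/20,\tau/20]$. Put $\mathbf v=G^{-1}\mathbf w$, so that $\|\mathbf v\|\ge c$.
\begin{itemize}
\item For $j=1$, the $e_3$ coordinate of $H(\theta)\mathbf w$ is $T(\theta^2v_1-2\theta v_2+v_3)$.
\item For $j=2$, its $e_2\wedge e_3$ coordinate is $T(\theta^2v_{12}-\theta v_{13}+v_{23})$.
\item For $j=3$, we have $|\det H(\theta)|\ge1/4$.
\end{itemize}
The supremum on $J$ of a quadratic polynomial is at least a constant times its largest coefficient. So the hypothesis holds with $\varrho$ independent of $T,\xi,\eta$. By (KM) with a small constant $\epsilon$, followed by (M), there is $\theta\in J$ for which $H(\theta)\Z^3$ has covering radius at most a constant $C_0$.

\emph{Step 3: choose the midpoint.} Take $T=\tau r_0/(12C_0)$, which is at least one for large $r_0$. There is $M\in\xi+z/2+\Z^3$ such that $H(\theta)M$ is within $C_0$ of $(r_0/T,0,0)^T$. Write $M=GU(\theta)(y_1,y_2,y_3)^T$. Then
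\[
|y_1-r_0|\le\tau r_0/12,\qquad|y_2|\le C_0,\qquad|y_3|\le C/r_0,
\]
and
\begin{align*}
M&=y_1\gamma(\theta)+y_2\gamma'(\theta)+y_3(t-p)\\
&=y_1\gamma(\theta+y_2/y_1)+(y_3-y_2^2/y_1)(t-p).
\end{align*}
Thus $M$ is within $C/r_0$ of a zero of $\Phi$ of length at most $Cr_0$. Hence $|\Phi(M)|\le C$, and so $|\cC(P,Q)|\le C$.

Finally, $|\gamma(\theta)|\le3$ and $|\gamma(\theta)-t-p|\le\tau/4$. It follows that $|M-r_0(t+u_0)|\le\frac34\tau r_0+C$. For large $r_0$, both $P$ and $Q$ lie in the required ball.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}\label{ap:upper}

For $P\cdot t>0$, define
\[
g(P)=\frac{|P|^2}{2P\cdot t},\qquad u(P)=\frac{P}{g(P)}-t.
\]
Then $P\in S_{g(P)}$, the vector $u(P)$ has unit length, and $\nabla g=u/(1+u\cdot t)$.

Fix nonparallel directions $u_1,u_2\in\cU\setminus\{-t\}$. Put $N_i=u_i/(1+u_i\cdot t)$ for $i=1,2$, and let $N_3$ be a unit vector orthogonal to both. Let $r_0=(1-\beta/2)R$, and let $B_i$ be the ball of radius $2\tau r_0$ about $r_0(t+u_i)$. By homogeneity, for a small constant $\tau$ the following hold on $B_i$:
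\begin{itemize}
\item $g(P)$ lies in the band, $u(P)\in\cU$, and $P\cdot t\ge cR$;
\item $\nabla g$ is as close to $N_i$ as we wish.
\end{itemize}
In particular, any two points of $B_i$ with equal values of $g$ form an admissible pair. Put $s=R^{-2}$. The points given by Lemma~\ref{lem:cover} with $u_0=u_i$ lie in the inner half of $B_i$ and satisfy
\begin{equation}\label{eq:close}
|g(P)-g(Q)|=\frac{|\cC(P,Q)|}{2(P\cdot t)(Q\cdot t)}\le Cs.
\end{equation}

\emph{Part 1.} Replacing $Q$ by $Q\,g(P)/g(Q)$ moves it by at most $Cs$ and makes the pair admissible. So $\cA$ is $Cs$-dense, and Lemma~\ref{lem:sample} applies.

\emph{Part 2.} We need the following Remez-type inequality. Let $f$ be a trigonometric polynomial on $\R^D$, $D\le6$, with frequencies in $[-n,n]^D$, and let $|f|$ attain its maximum at $y_0$. If a measurable set $E$ fills a fraction at least $\alpha$ of the ball of radius $s'$ about $y_0$, then
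\begin{equation}\label{eq:remez}
\sup_E|f|\ge e^{-C_\alpha ns'}\|f\|_\infty.
\end{equation}
Indeed, by polar coordinates $E$ fills a fraction at least $\alpha/D$ of some radius of the ball. Parametrize that radius by $[0,1]$, and let $\varphi$ be the restriction of $f/\|f\|_\infty$ to its line. Then $\varphi$ is entire of exponential type at most $Cns'$, is bounded by one on $\R$, and has $|\varphi(0)|=1$. So its maximum modulus $M_0$ on the complex disc of radius $4$ is at most $e^{Cns'}$. For such a function and $E'\subset[0,1]$ of positive measure, \cite[Lemma~1]{kov} states that
\[
\sup_{[0,1]}|\varphi|\le(C/|E'|)^{\log M_0/\log2}\sup_{E'}|\varphi|.
\]
This proves~\eqref{eq:remez}.

\emph{Reduction to a determinant.} Let $X=\rho\rho^H-\sigma\sigma^H$, $f_1=\hat\rho$ and $f_2=\hat\sigma$. After scaling, and exchanging the scenes if necessary, assume $\|f_1\|_\infty=1\ge\|f_2\|_\infty$. Put $\epsilon=\sup_{\cA}|\hat X|$ and
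\[
W(P,Q)=f_1(P)f_2(Q)-f_2(P)f_1(Q).
\]
Every point of $\R^3$ is congruent modulo $\Z^3$ to a point of $B_1$. Hence $|\hat X(P,P)|\le\epsilon$ for all $P$. The identity
\[
|W(P,Q)|^2=|\hat X(P,Q)|^2-\hat X(P,P)\hat X(Q,Q)
\]
now gives two bounds:
\[
\sup_{\cA}|W|\le\sqrt2\,\epsilon,\qquad\sup_{\R^6}|\hat X|\le\|W\|_\infty+\epsilon.
\]
It remains to bound $\|W\|_\infty$. We will do so through the identity
\begin{multline}\label{eq:pluck}
f_1(P)W(Q,Q')\\=f_1(Q)W(P,Q')-f_1(Q')W(P,Q).
\end{multline}

\emph{Linking two points through a third.} Let $|f_1|$ attain its maximum at $\xi$, and let $|W|$ attain its maximum at $(\eta_1,\eta_2)$. For $i=1,2$, choose $P^i\in\xi+\Z^3$ and $Q^i\in\eta_i+\Z^3$ in the inner half of $B_i$, satisfying~\eqref{eq:close}. By~\eqref{eq:remez} with $\alpha=1/2$, the compact set
\[
\Omega=\{y:|y|\le s,\ |f_1(\xi+y)|\ge\tfrac12e^{-Cns}\}
\]
fills at least half of the ball $|y|\le s$.

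The derivative of the map
\[
y\mapsto\big(g(P^1+y),\,g(P^2+y),\,N_3\cdot y\big)
\]
is close to the fixed invertible matrix with rows $N_1,N_2,N_3$. So the map is bi-Lipschitz on this ball, and the image of $\Omega$ has volume at least $cs^3$. Its last coordinate lies in $[-s,s]$. Therefore the compact set
\[
\Gamma=\{(g(P^1+y),g(P^2+y)):y\in\Omega\}
\]
has area at least $cs^2$. By~\eqref{eq:close}, it lies within $Cs$ of $(g(Q^1),g(Q^2))$.

For a large constant $C'$, let $E$ be the set of $(y^1,y^2)\in\R^6$ with $|y^i|\le C's$ and
\[
\big(g(Q^1+y^1),\,g(Q^2+y^2)\big)\in\Gamma.
\]
On $B_i$, the derivative of $g$ along $u_i$ lies between two positive constants. Fix the component of each $y^i$ orthogonal to $u_i$, with length at most $s$. The two remaining scalar components, ranging over $[-C's/2,C's/2]^2$, are then mapped in a bi-Lipschitz way onto a rectangle that contains $\Gamma$. By Fubini's theorem, $|E|\ge cs^6$.

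For $(y^1,y^2)\in E$ there is $y\in\Omega$ such that both pairs $(P^i+y,Q^i+y^i)$ are admissible. By periodicity,
\[
|W(\xi+y,\eta_i+y^i)|\le\sqrt2\,\epsilon,\qquad i=1,2.
\]
So~\eqref{eq:pluck} gives
\[
|W(\eta_1+y^1,\eta_2+y^2)|\le4\sqrt2\,e^{Cns}\epsilon.
\]
The set $E$ fills a fixed fraction of the ball of radius $2C's$ in $\R^6$. Applying~\eqref{eq:remez} to $W$ yields $\|W\|_\infty\le Ce^{Cns}\epsilon$. Hence $\kappa\le Ce^{Cn/R^2}$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cusp}}\label{ap:cusp}

Fix $\xi,\eta\in\R^d$. Let $g$ and $r_0=(1-\beta/2)R$ be as in Appendix~\ref{ap:upper}.

\emph{Step 1: a point near forward scattering.} We find $P\in\xi+\Z^d$ with $|g(P)-r_0|\le\beta R/4$ and
\[
0<P\cdot t\le\begin{cases}2&\text{in case 1,}\\CR^{-1/2}&\text{in case 2.}\end{cases}
\]

In case 1, choose $P_1\in[1,2)$ and then $P_2$ within one of $\sqrt{2r_0P_1}$. This gives $g(P)=r_0+O(\sqrt R)$.

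In case 2, let $z\in\Z^3$ be nonzero. The algebraic integer $z_1+2^{1/3}z_2+4^{1/3}z_3$ has nonzero integer norm, and its conjugates are $O(|z|)$. Hence $|z\cdot t|\ge c|z|^{-2}$.

Put $T=R^{1/4}$. Let $\Lambda$ be the linear map that divides the component orthogonal to $t$ by $T$ and multiplies the component along $t$ by $T^2$. It has determinant one. If $|\Lambda z|\le\epsilon$, then $|z|\le2\epsilon T$ and $|z\cdot t|\le\epsilon T^{-2}$, which forces $4\epsilon^3\ge c$. By (M), $\Lambda\Z^3$ has bounded covering radius.

So for any constant $A\ge1$ there is $P\in\xi+\Z^3$ whose components orthogonal and parallel to $t$ satisfy
\[
|P_\perp|=(A+O(1))T,\qquad P\cdot t=\Big(\frac{A^2R}{2r_0}+O(1)\Big)T^{-2}.
\]
The $O(1)$ terms are independent of $A$, $R$ and $\xi$. For large $A$,
\[
g(P)=\frac{|P_\perp|^2}{2P\cdot t}+\frac{P\cdot t}{2}=r_0\big(1+O(1/A)\big)+O(A^2T^{-2}).
\]
Taking first $A$ and then $R$ large proves the claim.

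\emph{Step 2: a nearly matching frequency.} Let $r=g(P)$. We choose $Q=rt+y\in\eta+\Z^d$ greedily, as in~\cite{bc}. Start with $D_1=r^2$. For $j=1,\dots,d$, let $D_j^+=\max(D_j,0)$, take the permitted value
\[
y_j\in\Big(\sqrt{D_j^+}-1,\ \sqrt{D_j^+}\,\Big],
\]
and put $D_{j+1}=D_j-y_j^2$. By induction, $-j\le D_{j+1}\le2\sqrt{D_j^+}$. Thus $|D_{d+1}|\le CR^{1/2}$ for $d=2$, and $|D_{d+1}|\le CR^{1/4}$ for $d=3$.

Also $y=re_1+O(\sqrt R)$ and $t\cdot e_1>0$, so $Q\cdot t\ge cR$. The frequency $r'=g(Q)$ satisfies
\[
|r'-r|=\frac{|D_{d+1}|}{2Q\cdot t}\le\begin{cases}CR^{-1/2}&\text{in case 1,}\\CR^{-3/4}&\text{in case 2.}\end{cases}
\]
In particular $r'$ lies in the band.

\emph{Step 3: absorb the mismatch.} The point $Q$ lies on $S_{r'}$, and
\[
\dist(P,S_{r'})=\frac{\big||P|^2-2r'P\cdot t\big|}{|P-r't|+r'}\le\frac{2(P\cdot t)\,|r-r'|}{r'}.
\]
This is at most $CR^{-3/2}$ in case 1 and $CR^{-9/4}$ in case 2. The aperture is full, so the nearest point of $S_{r'}$ forms an admissible pair with $Q$. This proves both density statements. The bounds on $\Delta$ follow from Lemma~\ref{lem:sample}, with $n=L/\Delta$ and $R=\Delta/\lambda$.\hfill$\square$

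\end{document}
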